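# FINITE ELEMENT APPROXIMATION OF OPTIMAL CONTROL WITH CIRCULAR CONSTRAINTS: EXPONENTIAL CONVERGENCE AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Convex linear-quadratic control problems with analytic data and Euclidean ball constraints are considered. The control is approximated by piecewise polynomials and the state equation is solved exactly. Suppose that only the control is constrained, that the problem is strictly feasible, and that all control directions have the same order of singularity. Then the optimal value is approximated to accuracy $\varepsilon$, on suitable meshes, with a number of unknowns that is polynomial in $\log(1/\varepsilon)$. No regularization and no assumption on the switching structure are needed. Two examples with constant matrices show that the best possible rate can be algebraic, if the ball constrains the state or if the condition on the order is dropped.

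## 1. INTRODUCTION

We consider the control of a linear system of ordinary differential equations with a convex quadratic goal functional, where the control or the state is confined to a Euclidean ball. Kraft and Larsson [9] developed an adaptive finite element method for such problems, motivated by the friction circle of vehicle dynamics. Their examples have no control cost and had to be regularized, and in one of them the control switches infinitely often. They proved no rate of convergence. Our aim is to find out how much can be gained by adapting the mesh and the polynomial degree.

Finitely many algebraic singularities can be resolved at an exponential rate on geometric meshes [6]. In optimal control, however, the singularities are not known in advance. Switchings may accumulate [5], and a control in a disc may make infinitely many turns in finite time [13]. Estimates for high order methods therefore assume coercivity and smoothness [7], or a nondegenerate bang-bang structure [10]. Trélat and Mortari [12] obtain geometric convergence for an affine state constraint when the sequence of arcs is known. For chattering controls, algebraic rates for a total variation regularization are proved in [3]. The closest result known to us is that of Zelikin and Zelikina [14], who showed that truncating a chattering arc gives an error that is exponentially small in the number of switchings retained. Structure theorems such as [2] concern generic systems and give no rate.

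We prove three results about the error in the goal functional with $N$ unknowns.

* Assume that the data are analytic, that there is no state constraint, and that the problem is strictly feasible and has *uniform order* (Definition 2.1). Then there are meshes and degrees for which the error is at most $C\exp(-cN^{b})$, with $b>0$ (Theorem 4.1). This covers the unregularized examples of [9], and Fuller's problem of any order with control in a ball of any dimension.
* For every $\kappa>8$ there is a problem of exactly the form studied in [9], with constant matrices, identity weights and a ball constraint on the state, for which the error is at least $cN^{-\kappa}$ for all meshes and degrees (Theorem 5.3).
* There is a problem with constant matrices, control in the unit ball of $\mathbb R^3$ and no state constraint, but not of uniform order, for which the error is at least $cN^{-20}$ (Theorem 5.4).

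The main difficulty in the first result is that the singular control may touch the sphere or stay arbitrarily close to it. The switching function $\varphi$ is then very small, and the equation for $u=\varphi/|\varphi|$ is nonlinear and arbitrarily stiff. We first show that, down to accuracy $\varepsilon$, only polylogarithmically many dyadic intervals carry a large relative variation of $\varphi$. We then show that on the others $u$ is holomorphic in a disc whose size does not depend on the stiffness. In the two counterexamples the constraint is active at all times, and the control oscillates with a frequency that grows algebraically. This differs from the geometric accumulation in the examples of Fuller [5] and Robbins [11].

The article is organized as follows. Section 2 states the problem and reduces the optimality conditions to an equation for $\varphi$. Section 3 introduces the discretization. The exponential error estimate is proved in Section 4. Section 5 contains applications and the two counterexamples, and the last section discusses what remains open.

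## 2. AN OPTIMAL CONTROL PROBLEM

**2.1. Setting of the problem.** With states $x(t)\in\mathbb R^d$ and controls $u(t)\in\mathbb R^m$, the problem is:

$$
\begin{aligned}
\text{Minimize}\quad &\mathcal J(x,u)=\Phi(x(0),x(T))+\int_0^T\Big(\tfrac12|Hx+Du|^2+(g_x,x)+(g_u,u)\Big)dt,\\
\text{such that}\quad &\dot x=Ax+Bu,\qquad I_0x(0)=x_0,\quad I_Tx(T)=x_T,\\
&|u(t)|\le1,\qquad |x(t)|\le r_x .
\end{aligned}\tag{2.1}
$$

Here $\Phi$ is a convex polynomial of degree at most two, $I_0,I_T$ are binary diagonal matrices, and $r_x\le\infty$. The matrices $A,B,H,D$ and the vectors $g_x,g_u$ are real analytic functions of $t$ in a neighborhood of $[0,T]$. We write $|\cdot|$ for the Euclidean norm and $(\cdot,\cdot)$ for the scalar product, extended bilinearly to complex vectors. The weights of [9] are $Q=H^{\mathrm T}H$ and $R=D^{\mathrm T}D$, with $H^{\mathrm T}D=0$. A pair $(x,u)$ that satisfies all constraints is called admissible.

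Set $B_0=B$ and $B_{j+1}=AB_j-\dot B_j$.

**Definition 2.1.** The problem has *uniform order* $0$ if $\Gamma=D^{\mathrm T}D$ is positive definite on $[0,T]$. It has uniform order $q\ge1$ if $D=0$, $HB_j=0$ for $j<q-1$, and $\Gamma=(HB_{q-1})^{\mathrm T}HB_{q-1}$ is positive definite on $[0,T]$.

This is the strengthened generalized Legendre–Clebsch condition with the same order in all directions. It involves only the data. For example, the order is $1$ if $R=0$, $Q$ is positive definite and $B$ is injective. Until the end of Section 4 we make the following assumption.

**(A)** *We have $r_x=\infty$. The problem has uniform order $q\ge0$ and a solution $(x,u)$. There is an admissible pair $(x^\circ,u^\circ)$ with $\operatorname{ess\,sup}|u^\circ|<1$.*

Positive constants $c,C$ may depend on the problem and its solution.

**2.2. Lagrange framework.** By (A), $x_T$ lies in the relative interior of the set of attainable values of $I_Tx(T)$. Hence the terminal condition has a Lagrange multiplier, and there is an adjoint state $z$ such that

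$$
\dot z=-A^{\mathrm T}z+H^{\mathrm T}(Hx+Du)+g_x
$$

and the *switching function* $\varphi=B^{\mathrm T}z-D^{\mathrm T}(Hx+Du)-g_u$ satisfies

$$
(\varphi,u)=|\varphi|\quad\text{a.e.}\tag{2.2}
$$

The next lemma is the normal form of a system with a relative degree, cf. [8].

**Lemma 2.2.** *We have $\varphi\in W^{2q,\infty}(0,T)$ and*

$$
P\varphi+u=f,\qquad f(t)=g(t)+F(t)\zeta(t),\qquad \zeta(t)=\int_0^t\Lambda\varphi\,ds.\tag{2.3}
$$

*Here $P$ is a differential operator of order $2q$ with leading coefficient $(-1)^q\Gamma^{-1}$. Its coefficients and $g,F,\Lambda$ are analytic on $[0,T]$.*

*Proof.* Let $\xi=(x,z)$, and let dots denote analytic functions of $t$. We claim that

$$
\varphi^{(2q)}=(-1)^{q-1}\Gamma u+G\xi+\cdots\tag{2.4}
$$

with $G$ analytic. This is clear for $q=0$. For $q\ge1$, let $U$ be the transition matrix of $A$ and put

$$
W(\tau,s)=H(\tau)U(\tau,s)B(s)=\frac{(\tau-s)^{q-1}}{(q-1)!}(HB_{q-1})(\tau)+O(|\tau-s|^q).
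$$

Then $\varphi(t)=\int_0^tK(t,s)u(s)\,ds+\cdots$, where

$$
K(t,s)=\int_s^tW(\tau,t)^{\mathrm T}W(\tau,s)\,d\tau=(-1)^{q-1}\Gamma(t)\frac{(t-s)^{2q-1}}{(2q-1)!}+O(|t-s|^{2q}).
$$

Thus, when $\varphi$ is differentiated using the equations for $\xi$, the control first appears in the derivative of order $2q$, with the coefficient in (2.4).

Solve (2.4) for $u$ and insert the result in the equations for $\xi$. If $Y$ is a fundamental matrix of the resulting system, then $(Y^{-1}\xi)'=Z\varphi^{(2q)}+\cdots$ with $Z$ analytic. After $2q$ integrations by parts,

$$
\xi=\sum_{j<2q}Z_j\varphi^{(j)}+Y\int_0^tZ^{(2q)}\varphi\,ds+\cdots
$$

with analytic $Z_j$. Substitution in (2.4) gives (2.3). □

For $q\ge1$ we use the weak form

$$
\mathcal A(\varphi,v):=\sum_{i,j=0}^q\int_0^T(M_{ij}\varphi^{(i)},v^{(j)})\,dt=\int_0^T(f-u,v)\,dt\qquad\forall v\in H_0^q(0,T),\tag{2.5}
$$

where the $M_{ij}$ are analytic and $M_{qq}=\Gamma^{-1}$.

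The function $f$ is the singular control. It need not be analytic, so we freeze $\zeta$ at a time $a$ and define

$$
f_a(t)=g(t)+F(t)\zeta(a),\qquad \gamma_a=(f_a,f_a)-1,\qquad \gamma(t)=\gamma_t(t)=|f(t)|^2-1.
$$

The functions $f_a,\gamma_a$ are holomorphic and uniformly bounded in a fixed complex neighborhood $\Omega$ of $[0,T]$, and

$$
\sup_\Omega\big(|f_a-f_b|+|\gamma_a-\gamma_b|\big)\le C\int_a^b|\varphi|\,dt,\qquad a\le b.\tag{2.6}
$$

All $\gamma_a$ lie in one finite-dimensional space of analytic functions. By compactness of $[0,T]$, there is therefore $n\ge1$ such that $\sup_\Omega|\gamma_a|\le C\sum_{i\le n}|\gamma_a^{(i)}(t_0)|$ for all $a,t_0\in[0,T]$. Let $\pi$ be the Taylor polynomial of $\gamma_a$ of degree $n$ at $t_0$. It follows that, for small $r$,

$$
r^j|(\gamma_a-\pi)^{(j)}(t)|\le Cr\sum_{i=0}^nr^i|\gamma_a^{(i)}(t_0)|,\qquad t\in\mathbb C,\ |t-t_0|\le2r,\ j\le n.\tag{2.7}
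$$

## 3. THE DISCRETE OPTIMAL CONTROL PROBLEM

**3.1. The finite element method.** Given a mesh of intervals $J$ and degrees $p_J$, let $\mathcal U_h$ consist of the possibly discontinuous functions that are polynomials of degree at most $p_J$ on each $J$. We call $\sum_J(p_J+1)$ the *size* of $\mathcal U_h$. The discrete problem is to minimize $\mathcal J(x_h,u_h)$ over admissible pairs with $u_h\in\mathcal U_h$. Thus the state equation and all constraints hold exactly. We define

$$
e_N=\inf\big\{\mathcal J(x_h,u_h)-\mathcal J(x,u)\big\},
$$

where the infimum is taken over all such pairs and all spaces of size at most $N$. By optimality of $(x,u)$, the difference in braces also bounds $\frac12\|H(x_h-x)+D(u_h-u)\|_{L^2}^2$.

**3.2. Admissible approximations.** It is enough to approximate $u$ weakly and to satisfy the constraints approximately.

**Lemma 3.1.** *There is $p_0$ with the following property. Let all $p_J\ge p_0$, let $\delta$ be small, and let $\tilde u\in\mathcal U_h$ satisfy*

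$$
|\tilde u|\le1+\delta,\qquad \sup_t\Big|\int_0^t(u-\tilde u)\,ds\Big|\le\delta,\qquad\int_0^T|D(u-\tilde u)|\,dt\le\delta.
$$

*Then there is an admissible pair with $u_h\in\mathcal U_h$ and $\mathcal J(x_h,u_h)\le\mathcal J(x,u)+C\delta$.*

*Proof.* Consider the linear map that takes an initial value in $\ker I_0$ and a control in $L^1$ to $I_Tx(T)$. Its range is finite-dimensional and polynomials are dense. Hence it has a right inverse, defined on its range, whose controls are polynomials of a fixed degree. By approximating $u^\circ$ and correcting with this inverse, we may assume that $u^\circ$ is a polynomial.

Let $\tilde x$ be the state with control $\tilde u$ and $\tilde x(0)=x(0)$. Integration by parts gives $|\tilde x-x|\le C\delta$ and $|\mathcal J(\tilde x,\tilde u)-\mathcal J(x,u)|\le C\delta$. The right inverse restores the terminal condition with a correction of size $C\delta$. A convex combination with $(x^\circ,u^\circ)$, with weight $C\delta$ on the latter, then restores the control constraint. □

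## 4. A PRIORI ERROR ESTIMATE

Throughout this section $\varepsilon>0$ is small and $L=\log(1/\varepsilon)$.

**Theorem 4.1.** *Assume (A). There are $C$ and $\beta$ such that, for every small $\varepsilon$, there is a mesh of at most $CL^\beta$ intervals, obtained from $[0,T]$ by bisection, and an admissible pair with $u_h$ of degree at most $CL$ on this mesh, such that*

$$
0\le\mathcal J(x_h,u_h)-\mathcal J(x,u)\le\varepsilon.
$$

*In particular, $e_N\le C\exp(-cN^{1/(\beta+1)})$ for large $N$.*

The proof is given in Subsection 4.3. In the two preparatory subsections we assume $q\ge1$.

**4.1. The number of irregular intervals.** For an interval $J$ of length $r$ we set

$$
\|\varphi\|_J^2=\sum_{j=0}^qr^{2j-1}\int_J|\varphi^{(j)}|^2dt,\qquad[\varphi]_J^2=r^{2q-1}\int_J|\varphi^{(q)}|^2dt.
$$

By scaling, for every $t\in J$,

$$
C_1^{-1}\|\varphi\|_J\le\sum_{j<q}r^j|\varphi^{(j)}(t)|+[\varphi]_J\le C_1\|\varphi\|_J.\tag{4.1}
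$$

We call $J$ *regular* if $\|\varphi\|_J\le3C_1\min_J|\varphi|$. Intervals are called disjoint if their interiors are disjoint.

We use two elementary facts. First, for fixed $\eta>0$, a bounded set of real numbers can be divided into $O(L)$ *cells* such that

$$
|y'-y|\le\eta|y|+\varepsilon^2\quad\text{for }y,y'\text{ in the same cell}.\tag{4.2}
$$

Second, if $\pi$ is a polynomial of degree at most $k$ and $\ell=b-a$, then

$$
\sum_{j=1}^k\ell^j|\pi^{(j)}(a)|\le C_k\sum_{j=0}^{k-1}\ell^j|\pi^{(j)}(b)-\pi^{(j)}(a)|.\tag{4.3}
$$

Indeed, after scaling to $\ell=1$, both sides are norms on the polynomials modulo constants.

**Lemma 4.2.** *Fix $K\ge1$. A family of disjoint intervals with $\varepsilon\le\|\varphi\|_J\le K[\varphi]_J$ has at most $CL^{n+4}$ members.*

*Proof.* We shall choose $\eta,r_0$ small and $M,M'$ large, independently of $\varepsilon$. The constants in Steps 1–3 may depend on $K$, but not on these four numbers.

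Cut $[0,T]$ into pieces of length at most $r_0$, and discard the boundedly many intervals that are not contained in one piece. Since $\varphi^{(q)}$ is bounded, we have $|J|\ge c\varepsilon$ and $c\varepsilon^2\le\int_J|\varphi^{(q)}|^2\le C$. Classify the intervals by

* the piece that contains $J$;
* the values of $|J|$ and $\int_J|\varphi^{(q)}|^2$, up to a factor $2$;
* the cells of $\gamma_a^{(j)}(a)$, $0\le j\le n$, where $a$ is the left endpoint of $J$.

There are $O(L^{n+3})$ classes, so it suffices to show that each has $O(L)$ members. Fix a class, in which $E\le\int_J|\varphi^{(q)}|^2<2E$. A *block* is the convex hull of at least $M$ consecutive members. Let $I$ be a block with left endpoint $a$ and length $\ell$, and put $\delta=\gamma(a)$.

*Step 1: $\gamma$ is nearly constant on $I$.* Let $b$ be the left endpoint of the last member, so that $b-a\ge\ell/3$. We have $\varepsilon^2\le C\ell\|\varphi\|_I$. Hence (4.2) and (2.6) give

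$$
|\gamma_a^{(j)}(b)-\gamma_a^{(j)}(a)|\le\eta|\gamma_a^{(j)}(a)|+C\ell\|\varphi\|_I,\qquad j\le n.
$$

With $S=\sum_{j=1}^n\ell^j|\gamma_a^{(j)}(a)|$, it follows from (4.3) and (2.7) that

$$
S\le C(\eta+r_0)(S+|\delta|)+C\ell\|\varphi\|_I.
$$

For small $\eta,r_0$, another use of (2.6) and (2.7) yields

$$
|\gamma(t)-\delta|\le\tfrac12|\delta|+C\ell\|\varphi\|_I,\qquad t\in I.\tag{4.4}
$$

*Step 2: an energy estimate.* Choose $\chi\in C_0^\infty(I)$ with $0\le\chi\le1$, equal to $1$ between the first and last members, and with $|\chi^{(j)}|\le C|J|^{-j}$ on these two members. Take $v=\chi\varphi$ in (2.5). The terms that contain a derivative of $\chi$ are bounded by $CE$. The remaining lower order terms are bounded by $C\ell^{2-2q}\|\varphi\|_I^2$. By (2.2), $(f-u,\varphi)\le\gamma_+|\varphi|$. Using (4.4), we obtain

$$
[\varphi]_I^2\le C\ell^{2q-1}E+C\ell\|\varphi\|_I^2+C\delta_+\ell^{2q}\|\varphi\|_I.
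$$

On the other hand, $[\varphi]_I^2\ge M\ell^{2q-1}E$. Applying (4.1) on the first member $J$ gives $|\varphi^{(j)}(a)|\le C|J|^{q-j-1/2}E^{1/2}$ for $j<q$. By (4.1) on $I$, it follows that $\|\varphi\|_I\le C[\varphi]_I$. For large $M$ and small $r_0$ we conclude that $\|\varphi\|_I\le C\delta_+\ell^{2q}$. Together with (4.4), this shows that every block satisfies

$$
\delta>0,\qquad\|\varphi\|_I\le C\delta\ell^{2q},\qquad\delta/4\le\gamma\le2\delta\ \text{ on }I.\tag{4.5}
$$

*Step 3: there are few blocks.* Group the class into disjoint blocks of $M$ members each, leaving fewer than $M$ members. Suppose that $M'$ of these blocks have lengths in one range $[\rho,2\rho)$. Their convex hull $I$ is again a block, with $\ell\ge M'\rho$. Let $a,\delta$ refer to $I$. By (4.5), the first and last of the $M'$ blocks $I'$ satisfy $\|\varphi\|_{I'}\le C\delta\rho^{2q}$.

Take $v=\chi f_a$ in (2.5), where $\chi$ now makes its transitions in these two blocks. By (2.6) and (4.5),

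$$
(f-u,f_a)\ge|f|^2-|f|-C\ell\|\varphi\|_I\ge\gamma/2-C\delta\ell^{2q+1}\ge\delta/16\quad\text{on }I.
$$

The terms of $\mathcal A(\varphi,v)$ that contain a derivative of $\chi$ are bounded by $C\delta\rho$. Since $f_a$ has bounded derivatives, the other terms are bounded by $C\ell^{1-q}\|\varphi\|_I\le C\delta\ell^{q+1}$. Therefore

$$
\ell-4\rho\le C\rho+C\ell^{q+1}.
$$

This is impossible for large $M'$ and small $r_0$. There are $O(L)$ dyadic ranges of lengths, so the class has $O(L)$ members. □

**Lemma 4.3.** *A family of disjoint intervals of equal length, which are not regular and satisfy $\|\varphi\|_J\ge\varepsilon$, has at most $CL^{n+mq+4}$ members.*

*Proof.* Let $r$ be the length, and let $t_J$ minimize $|\varphi|$ on $J$. The intervals with $\|\varphi\|_J\le3C_1[\varphi]_J$ are counted by Lemma 4.2. For the others, (4.1) gives

$$
\sum_{j=1}^{q-1}r^j|\varphi^{(j)}(t_J)|\ge\frac{\|\varphi\|_J}{3C_1}\ge|\varphi(t_J)|.\tag{4.6}
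$$

Classify these by the cells of the $mq$ components of $\varphi^{(j)}(t_J)$, $j<q$, and divide each class into consecutive triples.

Let $a<b$ be the points $t_J$ of the first and third intervals of a triple. Put $I=[a,b]$, $\ell=b-a\ge r$, and $S=\sum_{j=1}^{q-1}\ell^j|\varphi^{(j)}(a)|$. By (4.6), $S\ge|\varphi(a)|$ and $S\ge c\varepsilon$. Applying (4.3) to the Taylor polynomial of $\varphi$ of degree $q-1$, and using (4.2), we get

$$
S\le C\eta S+C\varepsilon^2+C[\varphi]_I.
$$

For small $\eta$ and $\varepsilon$, this and (4.1) imply $c\varepsilon\le\|\varphi\|_I\le C[\varphi]_I$. The intervals $I$ of one class are disjoint, so Lemma 4.2 bounds their number. There are $O(L^{mq})$ classes. □

**4.2. Analytic continuation on regular intervals.** The essential point in the next lemma is that the constants do not depend on the size of $\varphi$. The proof uses the parameter trick [1] with localized translations, as in [4], combined with a moving frame and a norm adapted to the stiff term.

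**Lemma 4.4.** *There are $r_0,\theta\in(0,1)$ and $C$ with the following property. If $J=[t_0-r,t_0+r]\subset[0,T]$ is regular, $\|\varphi\|_J>0$ and $r\le r_0$, then $u$ extends holomorphically to the disc $|t-t_0|<\theta r$, and $|u|\le C$ there.*

*Proof.* Put $\mu=\min_J|\varphi|$, $\alpha=\mu r^{-2q}$ and $a=t_0-r$.

*Step 1: the singular control is within $C\alpha$ of the sphere.* By (2.5), (2.6) and regularity,

$$
\Big|\int_J(u-f_a,v)\,dt\Big|\le C\alpha r\|v\|_J\qquad\forall v\in H_0^q(J).
$$

Let $\Theta=\sum_{i\le n}r^i|\gamma_a^{(i)}(t_0)|$, and suppose that $\Theta>0$. By (2.7), there is a subinterval of length $cr$ on which $\gamma_a$ has one sign and $|\gamma_a|\ge c\Theta$. Let $\chi\ge0$ be a scaled bump function on this subinterval. If the sign is positive, take $v=-\chi f_a$. If it is negative, take $v=\chi\varphi/\mu$. In both cases $\|v\|_J\le C$ and $(u-f_a,v)\ge\chi|\gamma_a|/2$. Hence $\Theta\le C\alpha$, and (2.7) gives

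$$
|\gamma_a(t)|\le C\alpha,\qquad t\in\mathbb C,\ |t-t_0|\le2r.\tag{4.7}
$$

*Step 2: a moving frame.* We construct a holomorphic matrix $O(t)$, real orthogonal for real $t$, and a constant real vector $e$, such that

$$
b=\alpha^{-1}(O^{\mathrm T}f_a-e)\quad\text{satisfies}\quad|b|\le C\ \text{ for }|t-t_0|\le2r.
$$

Fix $\alpha_0$ so that $C\alpha_0\le1/2$ in (4.7). If $\alpha\ge\alpha_0$, take $O=I$ and $e=0$. Otherwise $\hat f=f_a/\sqrt{1+\gamma_a}$ is holomorphic and bounded in a disc of fixed radius about $t_0$. Set $e=\hat f(t_0)$ and solve

$$
O'=(\hat f'\hat f^{\mathrm T}-\hat f\hat f'^{\mathrm T})O,\qquad O(t_0)=I.
$$

Then $O^{\mathrm T}O=I$ and $Oe=\hat f$. Thus $b=\alpha^{-1}(\sqrt{1+\gamma_a}-1)e$, which is bounded by (4.7). In both cases $O$ is bounded in a disc of fixed radius.

Write $t=t_0+r\tau$ and $\psi(\tau)=O^{\mathrm T}\varphi/\mu$, and regard $b$ as a function of $\tau$. Then $1\le|\psi|\le C$ and $\|\psi\|_{H^q(-1,1)}\le C$. With $\mathbf n(y)=y/\sqrt{(y,y)}$, equation (2.5) becomes

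$$
\mathcal B_0(\psi,v)+\alpha^{-1}\int_{-1}^1(\mathbf n(\psi)-e,v)\,d\tau=\int_{-1}^1(b,v)\,d\tau\qquad\forall v\in H_0^q(-1,1),\tag{4.8}
$$

where

$$
\mathcal B_0(\psi,v)=\sum_{i,j\le q}\int_{-1}^1(\tilde M_{ij}\psi^{(i)},v^{(j)})\,d\tau-r^{2q+1}\int_{-1}^1\Big(\tilde F\int_{-1}^\tau\tilde\Lambda\psi\,ds,\ v\Big)d\tau.
$$

All coefficients are holomorphic and uniformly bounded for $|\tau|<2$. The matrix $\tilde M_{qq}$ is uniformly positive definite on $[-1,1]$, and the other $\tilde M_{ij}$ are bounded by $Cr$. Hence $\mathcal B_0$ is uniformly coercive on $H_0^q$ if $r_0$ is small.

*Step 3: translation.* Fix $\chi\in C_0^\infty(-1,1)$ with $\chi(0)=1$, and let $T_\kappa(\tau)=\tau+\kappa\chi(\tau)$. For small real $\kappa$ define

$$
\mathcal B_\kappa(y,v)=\mathcal B_0\big(y\circ T_\kappa^{-1},\,(v/T_\kappa')\circ T_\kappa^{-1}\big).
$$

After a change of variables, this form involves only the old coefficients evaluated at $T_\kappa$, derivatives of $T_\kappa$, and $1/T_\kappa'$. It therefore extends holomorphically to small complex $\kappa$, with $\|\mathcal B_\kappa-\mathcal B_0\|\le C|\kappa|$ on $H^q\times H_0^q$. For real $\kappa$, (4.8) shows that $w=\psi\circ T_\kappa-\psi\in H_0^q$ solves

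$$
\mathcal B_0(w,v)+\alpha^{-1}\!\int(\mathbf n(\psi+w)-\mathbf n(\psi),v)=(\mathcal B_0-\mathcal B_\kappa)(\psi+w,v)+\int(b\circ T_\kappa-b,v)\tag{4.9}
$$

for all $v\in H^q_0$.

*Step 4: solution for complex $\kappa$.* Put $\nu=\psi/|\psi|$, $w_\parallel=(\nu,w)$ and $w_\perp=w-w_\parallel\nu$. On the complex space $H_0^q$ we use the norm

$$
\|w\|_\alpha^2=\|w\|_{H^q}^2+\alpha^{-1}\|w_\perp\|_{L^2}^2,
$$

which controls the maximum norm. For $|w|\le1/4$ we have

$$
\mathbf n(\psi+w)=\frac{\nu+y}{\sqrt{1+(y,y)}}=:\nu+\frac{w_\perp}{|\psi|}+\rho(w),\qquad y=\frac{w_\perp}{|\psi|+w_\parallel}.
$$

The parallel part of $\rho$ is $(1+(y,y))^{-1/2}-1$. The perpendicular part is $w_\perp$ times a Lipschitz function of $w$ that vanishes at $w=0$. With $\Delta=w-\tilde w$ and $Y=|w_\perp|+|\tilde w_\perp|$, it follows that

$$
|(\rho(w)-\rho(\tilde w),v)|\le C\big(Y|\Delta_\perp|+Y^2|\Delta|\big)|v|+C\big((|w|+|\tilde w|)|\Delta_\perp|+Y|\Delta|\big)|v_\perp|.
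$$

Every term has two perpendicular factors. Estimating these in $L^2$ and the others in $L^\infty$, we obtain

$$
\alpha^{-1}\Big|\int(\rho(w)-\rho(\tilde w),v)\Big|\le C(\|w\|_\alpha+\|\tilde w\|_\alpha)\|\Delta\|_\alpha\|v\|_\alpha.
$$

The linear part $\mathcal B_0(w,v)+\alpha^{-1}\int(w_\perp,v_\perp)/|\psi|$ of the left side of (4.9) is bounded and coercive in $\|\cdot\|_\alpha$, uniformly in $\alpha$. The right side has size and Lipschitz constant at most $C|\kappa|$. By the Lax–Milgram lemma and the contraction principle, there is $\theta>0$, independent of $\alpha$ and $J$, such that (4.9) has a solution $w_\kappa$ for $|\kappa|<\theta$. It is holomorphic in $\kappa$ and satisfies $|w_\kappa|\le1/4$.

For real $\kappa$ this solution is real. It equals $\psi\circ T_\kappa-\psi$, because $\mathcal B_\kappa$ is coercive and $\mathbf n$ is monotone on $\mathbb R^m\setminus\{0\}$. Since $T_\kappa(0)=\kappa$, the required extension is

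$$
u(t_0+r\kappa)=O(t_0+r\kappa)\,\mathbf n(\psi(0)+w_\kappa(0)).\qquad\square
$$

**4.3. Construction of the mesh.**

*Proof of Theorem 4.1.* Let first $q\ge1$, and set $h=\varepsilon^{1/(4q)}$. For an interval $J$, let $J^*$ be the concentric interval of length $4|J|/\theta$. Starting from $[0,T]$, bisect until each $J$ satisfies one of the following:

1. $|J|\le h$;
2. $J^*\subset[0,T]$, $|J^*|\le r_0$, and $\|\varphi\|_{J^*}<\varepsilon$;
3. $J^*\subset[0,T]$, $|J^*|\le r_0$, and $J^*$ is regular.

We assign $J$ to the first case that applies. There are $O(L)$ levels. On each level the intervals $J^*$ form boundedly many disjoint families, and boundedly many of them violate $J^*\subset[0,T]$ or $|J^*|\le r_0$. By Lemma 4.3 the mesh has at most $CL^\beta$ intervals, where $\beta=n+mq+5$.

Choose $p$ with $p_0\le p\le CL$ and $4^{-p}\le h$. In case 1, set $\tilde u=0$. In case 3, let $\tilde u$ be the Taylor polynomial of $u$ of degree $p$ at the midpoint. By Lemma 4.4, $|u-\tilde u|\le Ch$ on $J$.

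In case 2 we have $|\varphi|\le Ch^{4q}$ and $|\varphi^{(2q)}|\le C$ on $J$. Interpolation on subintervals of length $h^2$ gives $|\varphi^{(j)}|\le Ch^2$ for $j<2q$. Let $a$ be the midpoint of $J$. By (2.3) and (2.6),

$$
\Big|\int_s^t(u-f_a)\,d\tau\Big|\le Ch^2,\qquad s,t\in J.
$$

Averaging over subintervals of length $h$ shows that $|f_a|\le1+Ch$ on $J$. We let $\tilde u$ be the Taylor polynomial of $f_a$ of degree $p$ at $a$, which is within $Ch$ of $f_a$.

Lemma 3.1 now applies with $\delta=ChL^\beta\le C\varepsilon^{1/(5q)}$. Replacing $\varepsilon$ by a fixed power of itself proves the theorem for $q\ge1$.

Let finally $q=0$. Then $\varphi=\sigma u$ with $\sigma\ge0$, and $u=(I+\sigma\Gamma^{-1})^{-1}f$. If $|f|\le1$, then $\sigma=0$. If $|f|\ge1$, then $\sigma$ is determined by $|u|=1$, and by the implicit function theorem it extends analytically in $(t,f)$ across $|f|=1$. In particular $|\varphi|\le C\gamma_+$, so that

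$$
|\gamma(t)-\gamma_a(t)|\le C\Big|\int_a^t|\gamma|\,ds\Big|.
$$

By Gronwall's lemma, $\gamma\equiv0$ if $\gamma_a\equiv0$. If instead $\gamma_a$ has a zero of order $j$ at $a$, then $\gamma=\gamma_a+O(|t-a|^{j+1})$. Hence $\gamma$ vanishes identically or has finitely many zeros. Between these zeros $\zeta$ solves an analytic differential equation, so $u$ is analytic up to the endpoints. Bisect towards the zeros down to length $\varepsilon$, use Taylor polynomials as above on the other intervals, and apply Lemma 3.1. □

## 5. EXAMPLES

**5.1. Fuller's problem and the lane change maneuver.** The problem of minimizing $\int_0^T|y-\bar y|^2dt$ subject to $y^{(q)}=u$, $|u|\le1$ in $\mathbb R^m$ has uniform order $q$. Theorem 4.1 applies for every analytic $\bar y$ and all strictly feasible boundary conditions. This includes both Fuller problems of [9], where $u=0$ is admissible. For $m=q=2$ it is the tracking of a path by a particle whose acceleration lies in the friction circle.

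In the unregularized lane change maneuver of [9], the braking force can be set to zero without affecting admissibility or cost. The remaining problem has $m=1$ and $q=2$, and a constant steering force is strictly feasible. Hence the theorem applies to it as well.

**5.2. An oscillatory equation.** Both counterexamples are perturbations of one linear equation with an irregular singular point. Fix an integer $k\ge2$ and let $T\le1$. Put

$$
s=\sin t,\qquad\partial=s^k\frac d{dt},\qquad\vartheta(t)=\int_1^t(\sin\tau)^{-k}d\tau,\qquad\mathcal L_a=s^a(\partial^2+1)s^{-a}.
$$

Let $X_b^l$ be the space of $C^l$ functions on $(0,T]$ with finite norm $\max_{i\le l}\sup t^{-b}|\partial^iw|$. Multiplication adds the indices $b$, and $d/dt$ maps $X_b^l$ to $X_{b-k}^{l-1}$. For $b'>b$, the inclusion $X_{b'}^l\subset X_b^l$ has norm at most $T^{b'-b}$.

**Lemma 5.1.** *If $b>a+k-1$, then $\mathcal L_a$ has a right inverse $X_b^l\to X_{b-k+1}^{l+2}$, bounded independently of $T$.*

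*Proof.* For $g\in X_b^l$, let

$$
W(t)=\int_0^t\sin(\vartheta(t)-\vartheta(\tau))(\sin\tau)^{-a-k}g(\tau)\,d\tau.
$$

Then $W$ and $\partial W$ are $O(t^{b-a-k+1})$, and $\partial^2W=s^{-a}g-W$. This bounds the higher derivatives, and $\mathcal L_a(s^aW)=g$. □

We use $\mathcal L=\mathcal L_{7k}$, whose formal adjoint is $\mathcal L^*=\mathcal L_{-8k}$. For scalar $\chi$ and for $\psi$ with values in $\mathbb R^3$, define

$$
j\chi=(\chi,\chi',\chi''),\qquad j^*\psi=\psi_1-\psi_2'+\psi_3''.
$$

Since $s^a\partial s^{-a}=\partial-as^{k-1}\cos t$, there is a vector $v$ of trigonometric polynomials with $v(0)=(1,0,0)$ such that

$$
\mathcal L\chi=(v,j\chi),\qquad\mathcal L^*\sigma=j^*(\sigma v).
$$

The function $\chi_0=s^{7k}\sin\vartheta$ solves $\mathcal L\chi_0=0$ and belongs to $X_{7k}^l$ for all $l$.

**Lemma 5.2.** *Let $g=\pi+t^b(\cos(\vartheta+\vartheta_0)+o(1))$ as $t\to0$, where $\pi$ is a polynomial, $\vartheta_0$ is a constant and $b>0$. Let $b'\ge0$. Then every piecewise polynomial $g_h$ from a space of size at most $N$ satisfies*

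$$
\int_0^Tt^{b'}|g-g_h|^2dt\ge cN^{-(2b+b'+1)/(k-1)}.
$$

*Proof.* We can divide $[0,T]$ into at most $C_0N$ intervals on which $g_h-\pi$ does not change sign. Choose $\tau$ with $\tau^{1-k}=CN$, where $C$ is so large that $[\tau,2\tau]\subset(0,T]$ contains $2C_0N$ full periods of $\cos\vartheta$. At least $C_0N$ of these periods contain no division point in their interior. In each of them there is a set of measure $c\tau^k$ on which $|g-\pi|\ge c\tau^b$ and $(g-\pi)(g_h-\pi)\le0$. The integral is therefore at least $cN\tau^{k+2b+b'}\ge c\tau^{2b+b'+1}$. □

**5.3. A circular state constraint.** The following problem is strictly convex, and $(x,u)=(0,0)$ is strictly feasible.

**Theorem 5.3.** *For every $\kappa>8$ there are $T,r_x>0$, constant matrices $A,B$ with $m=1$, vectors $\bar x_0,\bar x_T$, and a trigonometric polynomial $\bar x$, such that the problem*

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12|x(0)-\bar x_0|^2+\tfrac12|x(T)-\bar x_T|^2+\tfrac12\int_0^T(|x-\bar x|^2+u^2)\,dt,\\
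\text{such that}\quad&\dot x=Ax+Bu,\qquad|x|\le r_x,\qquad|u|\le1,
\end{aligned}
$$

*has $e_N\ge cN^{-\kappa}$. Moreover, $\|u-u_h\|_{L^2}^2\ge cN^{-\kappa}$ for every $u_h$ from a space of size at most $N$, admissible or not.*

*Proof.* We first find $\chi=\chi_0+w$ with $|v+j\chi|=|v|$, that is,

$$
\mathcal Lw=-\tfrac12|j\chi|^2.
$$

The right side is a bounded Lipschitz map from the unit ball of $X_{8k}^6$ to $X_{10k}^4$. By Lemma 5.1, $\mathcal L^{-1}$ takes the latter space to $X_{9k+1}^6$. For small $T$ we thus have a contraction of the unit ball.

Next we solve the linear equation

$$
\mathcal L^*\varsigma+j^*(\varsigma\,j\chi)=\chi^{(6)}-2j^*j\chi.\tag{5.1}
$$

Its right side lies in $X_k^0$, and the second term on the left maps $X_1^2$ to $X_{3k+1}^0$. For small $T$, Lemma 5.1 and a Neumann series give $\varsigma\in X_1^2$, bounded independently of $T$. Hence $\sigma=1+\varsigma$ is bounded and positive.

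By the Fejér–Riesz theorem, there are real trigonometric polynomials $g_1,g_2$ such that $|v|^2+g_1^2+g_2^2$ is constant. Let

$$
x_e=(g_1,g_2,1,\cos t,\sin t,\dots,\cos lt,\sin lt),
$$

where $l$ bounds the degrees of $v,g_1,g_2$. Define

$$
x=(v+j\chi,\ x_e),\qquad u=\chi''',\qquad\bar x=2(v,x_e).
$$

Then $|x|$ is a constant, which we call $r_x$. Let $S(y_1,y_2,y_3)=(y_2,y_3,0)$. Both $v'-Sv$ and $x_e'$ are linear functions of $x_e$. Hence $\dot x=Ax+Bu$, where $A$ is a constant block upper triangular matrix with first diagonal block $S$, and $B$ is the third unit vector. Also

$$
u=-t^{4k}(\cos\vartheta+o(1)),\tag{5.2}
$$

and $|u|<1$ for small $T$.

Let $\rho=\varsigma v+(2+\varsigma)j\chi$, which is the vector of the first three components of $x-\bar x+\sigma x$. Equation (5.1) says that $j^*\rho=u'''$. Therefore $z_3=u$, $z_2=\rho_3-z_3'$ and $z_1=\rho_2-z_2'$ solve the first three equations of

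$$
\dot z=-A^{\mathrm T}z+x-\bar x+\sigma x.
$$

Complete them by any solution of the other equations. The forcing is bounded, so $z$ is Lipschitz on $[0,T]$, and $B^{\mathrm T}z=u$. Set $\bar x_0=x(0)-z(0)$ and $\bar x_T=x(T)+z(T)$. For every admissible $(x_h,u_h)$, integration by parts gives

$$
\mathcal J(x_h,u_h)-\mathcal J(x,u)\ge\int_0^T\sigma\,(x,x-x_h)\,dt+\tfrac12\|u_h-u\|_{L^2}^2.
$$

The integral is nonnegative because $|x_h|\le r_x=|x|$. Thus $(x,u)$ is optimal. By (5.2) and Lemma 5.2, both lower bounds hold with the exponent $(8k+1)/(k-1)$, which is less than $\kappa$ for large $k$. □

**5.4. A circular control constraint without uniform order.** Consider $u(t)\in\mathbb R^3$ and the system

$$
\dot x_1=x_2,\quad\dot x_2=x_3+u_3,\quad\dot x_3=x_2+x_4-u_2,\quad\dot x_4=u_1-x_1,\qquad x(0)=0,\tag{5.3}
$$

with output $y=(u_1-x_1,\ u_2-x_2,\ -x_3)$. Here $D$ has rank two, so the order is not uniform. Every solution of (5.3) satisfies

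$$
y=u-jx_1,\qquad j^*y=0\quad\text{in the sense of distributions}.\tag{5.4}
$$

**Theorem 5.4.** *There are $T>0$, analytic functions $\bar y,\varphi_0$ on $[0,T]$, and a linear function $\Phi$, such that the problem of minimizing*

$$
\Phi(x(T))+\int_0^T\Big(\tfrac12|y-\bar y|^2-(\varphi_0,u)\Big)dt
$$

*subject to (5.3) and $|u|\le1$ has $e_N\ge cN^{-20}$.*

*Proof.* Put

$$
\lambda_0=t^{9k},\qquad\mu=\frac1{(1-\lambda_0)|v|},\qquad\varphi_0=\lambda_0\mu v.
$$

These functions are analytic for small $T$. We seek $\chi=\chi_0+w$ and $\lambda=\lambda_0+\varsigma$ such that $V=\mu v+j\chi$ satisfies

$$
|V|=(1-\lambda)^{-1},\qquad j^*(\lambda V)=j^*\varphi_0.
$$

Equivalently,

$$
\begin{aligned}
2\mu\,\mathcal Lw&=(1-\lambda_0-\varsigma)^{-2}-(1-\lambda_0)^{-2}-|j\chi|^2,\\
\mathcal L^*(\mu\varsigma)&=-j^*(\lambda\,j\chi).
\end{aligned}
$$

The right sides define a bounded Lipschitz map from the unit ball of $X_{8k}^4\times X_{10k}^2$ to $X_{10k}^2\times X_{12k}^0$. The inverses in Lemma 5.1 take the latter space to $X_{9k+1}^4\times X_{11k+1}^2$. For small $T$ the contraction principle gives a solution.

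Set $u=(1-\lambda)V$, $\varphi=\lambda V$ and $\psi=\varphi-\varphi_0$. Then

$$
|u|=1,\qquad\varphi=|\varphi|u,\qquad|\varphi|\ge\tfrac12t^{9k},\qquad j^*\psi=0.
$$

Let $x,y$ correspond to $u$, and define $\bar y=y+\psi$. Since $u=V-\varphi$, (5.4) gives

$$
\bar y=\mu v-\varphi_0+j(\chi-x_1),\qquad j^*\bar y=0.
$$

Thus $\chi-x_1$ solves an equation with constant coefficients and an analytic right side. Consequently $\bar y$ is analytic on $[0,T]$.

Let $(x_h,u_h)$ be admissible and put $\Delta=x_h-x$. Since $j^*\psi=0$ and $\Delta(0)=0$,

$$
\int_0^T(\psi,j\Delta_1)\,dt=\big((\psi_2-\psi_3')\Delta_1+\psi_3\Delta_2\big)(T).
$$

Choose $\Phi$ so that the right side equals $-\Phi(\Delta(T))$. By convexity, (5.4), and $y-\bar y=-\psi$,

$$
\mathcal J(x_h,u_h)-\mathcal J(x,u)\ge\int_0^T(\varphi,u-u_h)\,dt\ge\tfrac12\int_0^T|\varphi|\,|u-u_h|^2dt.
$$

The last step uses $|u_h|\le1=|u|$. Hence $u$ is optimal. Its third component is

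$$
u_3=(1-\lambda_0)\mu v_3-t^{5k}(\sin\vartheta+o(1)).
$$

The first term is analytic and may be replaced by its Taylor polynomial of degree $5k$. Lemma 5.2, with $b=5k$ and $b'=9k$, gives the exponent $(19k+1)/(k-1)$. This equals $20$ for $k=21$. □

## 6. CONCLUSIONS

For strictly feasible analytic problems of uniform order, a circular control constraint allows exponential convergence without regularization, whatever the arrangement of singular and chattering arcs. A circular state constraint can limit every piecewise polynomial approximation of the control to an algebraic rate, even with constant matrices and positive definite weights. The same can happen for a control constraint when the order is not uniform.

The meshes in Theorem 4.1 are constructed from the exact switching function. We have not proved that an algorithm driven by an *a posteriori* estimator, such as that of [9], finds meshes of comparable size. The exponents in the three theorems are not claimed to be sharp. It also remains to determine which problems of nonuniform order allow exponential convergence.

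## REFERENCES

1. S. B. Angenent, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A **115** (1990), 91–107.
2. F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire **36** (2019), 327–346.
3. M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automat. Control **63** (2018), 2046–2060.
4. J. Escher, J. Prüss, and G. Simonett, *A new approach to the regularity of solutions for parabolic equations*, Evolution Equations, Dekker, 2003, pp. 167–190.
5. A. T. Fuller, *Relay control systems optimized for various performance criteria*, Proc. First World Congress IFAC, Butterworths, 1961, pp. 510–519.
6. W. Gui and I. Babuška, *The h, p and h-p versions of the finite element method in 1 dimension. Part II*, Numer. Math. **49** (1986), 613–657.
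7. W. W. Hager, H. Hou, S. Mohapatra, A. V. Rao, and X.-S. Wang, *Convergence rate for a Radau hp collocation method applied to constrained optimal control*, Comput. Optim. Appl. **74** (2019), 275–314.
8. A. Ilchmann and M. Mueller, *Time-varying linear systems: relative degree and normal form*, IEEE Trans. Automat. Control **52** (2007), 840–851.
9. K. Kraft and S. Larsson, *Finite element approximation of variational inequalities in optimal control*, preprint, Chalmers University of Technology and University of Gothenburg.
10. A. Pietrus, T. Scarinci, and V. M. Veliov, *High order discrete approximations to Mayer's problems for linear systems*, SIAM J. Control Optim. **56** (2018), 102–119.
11. H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. **31** (1980), 85–99.
12. E. Trélat and D. Mortari, *State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents*, arXiv:2611.13047 (2026).
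13. M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
14. M. I. Zelikin and L. F. Zelikina, *The deviation of a functional from its optimal value under chattering decreases exponentially as the number of switchings grows*, Differential Equations **35** (1999), 1489–1493.
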